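# The Airtime of Distribution-Level AirComp under Data Scarcity: A Staircase Law for Logistic Models with Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian federated learning (FL) asks a server to recover a posterior distribution, and over-the-air computation (AirComp) delivers Gaussian summaries of it cheaply. We determine how much such summaries lose when data are scarce, and whether any other code loses less. The model is logistic regression with $d$ weights, a Gaussian prior, and $n$ samples with standard Gaussian features, where $n$ lies between a large multiple of $d$ and a fixed power of $d$. The samples are split arbitrarily among devices that share a Gaussian multiple-access channel at fixed power. Up to constant factors in the loss and logarithmic factors in the airtime, the least expected Kullback–Leibler (KL) loss is a staircase. For each fixed integer $r\ge1$, $d^r$ channel uses achieve the loss $d(d/n)^r$. No protocol does better until the airtime reaches $\min\{d^{r+1},nd\}$, even with feedback and device cooperation. For $n=d^\gamma$, a vanishing loss therefore costs $d$ channel uses if $\gamma>2$ and $d^2$ if $3/2<\gamma\le2$. If $1<\gamma\le3/2$, it costs as much as uploading the raw data. In this model, the posterior is asymptotically Gaussian in expected KL divergence exactly when $\gamma>3/2$.

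## I. Introduction

Federated learning trains a model on data that stay on many devices. When the data are scarce, a single weight vector says little about how uncertain the model is. Bayesian FL therefore asks the server for the posterior distribution of the weights. AirComp [2] is a natural way to collect it, because the global log-likelihood is a sum of local ones and the wireless channel adds its inputs.

Hong, Seo and Lee [1] recently built such a scheme. Each device fits a mean-field Gaussian and the channel adds two statistics per weight, so one round carries $2d$ numbers. Their analysis concerns the convergence of a variational objective. It leaves open the question behind the design: how close can the server get to the true posterior with a given airtime, and how does the answer change as data become scarce?

Earlier work addresses parts of this question. The multiple-access converse of [3] treats point estimation. Federated sampling methods [4], [5] deliver draws from the posterior but no description of it. In fixed dimension, approximately sufficient statistics need about $\frac d2\log n$ nats [6], but that limit excludes scarcity. Polynomial and Taylor summaries of the likelihood [7], [8] provide constructions.

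More is known about particular approximations in growing dimension. For the Laplace approximation, $n\gg d^2$ is sufficient under regularity conditions and is necessary in general [10]. The guarantee for Gaussian variational inference in [11] has the same requirement. Higher-order Laplace expansions have errors governed by the ratios $d^{r+1}/n^r$ [12]. We know of no lower bound in this regime that applies to every summary of a given size.

This paper proves such a bound and a matching construction. The setting is a well-specified generalized linear model with finitely many labels and standard Gaussian features, with $n$ between a large multiple of $d$ and a fixed power of $d$. In this setting we contribute the following.

- *A Converse for All Protocols:* Any summary that carries at most a small multiple of $\min\{d^{r+1},nd\}$ nats has loss at least of order $d(d/n)^r$. This covers mixtures, particles, coresets and learned encoders, with any amount of interaction.

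- *A Matching Two-Round Protocol:* At fixed power, the loss $O(d(d/n)^r)$ is attained in $O(d^r\log^2d)$ channel uses. The bound does not depend on how the samples are split, so it includes the case of one class per device.

- *Two Scarcity Thresholds:* Up to logarithmic factors, the airtime for a vanishing loss drops from $d^{5/2}$ to $d^2$ at $n=d^{3/2}$, and from $d^2$ to $d$ at $n=d^2$.

- *Optimality of Gaussian Summaries:* For $n\le d^2$, a mean-field Gaussian is order-optimal on the first step of the staircase, and a full-covariance Gaussian is order-optimal on the second. The next step is the raw data.

The protocol combines known ideas: Taylor summaries [7], [8], a surrogate for the unsent higher derivatives [9], and cross-fitting [17]. The main technical contribution is the converse. It bounds mutual information by a Hellinger affinity, in the spirit of [13], and then controls that affinity through a derivative tensor that a short summary cannot predict.

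Section II collects standard tools, and Section III sets up the model. Section IV describes the protocol, Section V states the results, and Section VI concludes. The longer proofs are in the appendices.

## II. Background & Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The tensor of all $l$-th derivatives of $f$ is $\nabla^lf$. Logarithms are natural.

### A. Strongly Log-Concave Distributions

Let $q\propto e^{-U}$ with $\nabla^2U\succeq\lambda I$ and $\lambda>0$, and let $\pi\propto e^{-\Phi}$. The Poincaré, Talagrand and logarithmic Sobolev inequalities [14] state that

$$\operatorname{Var}_qf\le\lambda^{-1}\,\mathbb E_q\|\nabla f\|^2,\tag{1}$$

$$\frac\lambda2W_2^2(\pi,q)\le\mathrm{KL}[\pi\|q]\le\frac1{2\lambda}\mathbb E_\pi\|\nabla\Phi-\nabla U\|^2,\tag{2}$$

where $W_2$ is the Wasserstein distance. With $\mathcal Af=\operatorname{tr}\nabla^2f-\langle\nabla U,\nabla f\rangle$, integration by parts gives [14]

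$$\begin{aligned}\mathbb E_q\|\nabla f\|^2&=-\mathbb E_q[(f-\mathbb E_qf)\,\mathcal Af],\\ \mathbb E_q(\mathcal Af)^2&=\mathbb E_q\|\nabla^2f\|^2+\mathbb E_q\langle\nabla f,\nabla^2U\,\nabla f\rangle.\end{aligned}\tag{3}$$

### B. Gaussian Designs

We use two standard facts [15].

**(G1)** With probability at least $1-2e^{-t^2/2}$, an $m\times d$ standard Gaussian matrix $G$ satisfies $\big|\|Gv\|-\sqrt m\big|\le\sqrt d+t$ for all unit vectors $v$.

**(G2)** Let $(a_i,\xi_i)$, $i\le m$, be i.i.d. with $a_i\sim\mathcal N(0,I_d)$ and $|\xi_i|\le1$, and let $m,d\le n$. With probability at least $1-4e^{-d}$, the sums $\sum_i\xi_ia_i$ and $\sum_i\xi_ia_ia_i^\top$ lie within $C\sqrt{nd}$ of their means, in Euclidean and operator norm respectively. Here $C$ is universal. This is Bernstein's inequality applied on a $1/4$-net of the sphere.

## III. System Model

### A. Data and Posterior

**Assumption 1 (Model).** The true weights are $w_\star\sim\mathcal N(0,I_d/d)$. Given $w_\star$, the samples $D=(a_i,y_i)_{i\le n}$ are i.i.d. with $a_i\sim\mathcal N(0,I_d)$ and

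$$p(y\mid a,w)=p_0(y)\,e^{\,y\,a^\top w-b(a^\top w)},\qquad b(u)=\log\sum_{y\in\mathcal Y}p_0(y)e^{yu}.\tag{4}$$

The label set $\mathcal Y\subset[0,1]$ is finite, $|\mathcal Y|\ge2$, and $p_0>0$.

Logistic regression is the case $\mathcal Y=\{0,1\}$. The scaling of the prior keeps the logits of order one.

We have $b''>0$, and each $b^{(l)}$ with $l\ge1$ is bounded, because it is a cumulant of a bounded variable. No $b^{(l)}$ vanishes identically, because $b'$ is bounded and strictly increasing and so is not a polynomial. The posterior is $\pi_D\propto e^{-\Phi_D}$, where

$$\Phi_D(w)=\frac d2\|w\|^2+\sum_{i=1}^n\big[b(a_i^\top w)-y_ia_i^\top w\big].\tag{5}$$

The samples are split among $K\le n$ devices by an arbitrary rule, which may depend on $D$.

**Assumption 2 (Scaling).** For a fixed $\gamma>1$, we have $d\ge d_0$ and $C_0d\le n\le d^\gamma$.

The constants $d_0$ and $C_0$, and the positive constants $c$ and $C$, depend only on $(\mathcal Y,p_0)$, on $\gamma$, and on the order $r$ introduced below. The values of $c$ and $C$ may change from line to line.

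### B. Channel and Loss

The devices send to a base station (BS) over $N$ uses of the channel

$$Y_t=\sum_{k=1}^KX_{k,t}+Z_t,\qquad X_{k,t}^2\le P,\tag{6}$$

with independent noise $Z_t\sim\mathcal N(0,1)$. The downlink is noiseless and free, and shared randomness is allowed. Let $Y$ denote the channel outputs together with the randomness known to the BS. From $Y$, the BS outputs a distribution $q$ on $\mathbb R^d$. Its *loss* is

$$\mathcal L=\mathbb E\,\mathrm{KL}[\pi_D\|q].$$

**Lemma 1.** Every protocol satisfies

$$\mathcal L\ge I(w_\star;D\mid Y),\qquad I(D;Y)\le\frac N2\log(1+K^2P).\tag{7}$$

This holds even if every device knows all of $D$.

*Proof.* Since $w_\star-D-Y$ is a Markov chain,

$$\mathcal L=I(w_\star;D\mid Y)+\mathbb E\,\mathrm{KL}[p(w_\star\mid Y)\|q].$$

Given the past, each $Y_t$ has variance at most $1+K^2P$. Given also the inputs, it has the entropy of $Z_t$. The chain rule gives the second bound. ∎

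The problem is thus an information bottleneck [16] in which the dimension grows with the sample size.

## IV. Over-the-Air Posterior Aggregation of Order $r$

### A. Exact Sums over the Air

Fix an integer $r\ge1$ and a large integer constant $A$. Each sample's contribution to a sum is clipped to $[-d^r,d^r]$ and rounded to a multiple of $d^{-A}$. Rounding each sample separately makes the sum independent of the split.

**Lemma 2.** The BS can recover $m\le d^{O(1)}$ such sums exactly, except with probability $d^{-A}$, in $O\big(m(1+1/P)\log^2d\big)$ channel uses.

*Proof.* After scaling and adding a fixed offset per sample, each device holds a nonnegative integer with $O(\log d)$ binary digits. For each digit position, all devices send $\sqrt P$ times their digit, repeated $M$ times. Averaging and rounding recovers the sum of these digits except with probability $2e^{-MP/8}$. Take $M=\lceil C'\log d/P\rceil$ with $C'$ large and apply a union bound. ∎

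### B. The Two-Round Protocol

The BS knows the population function $B(w)=\mathbb E_a\,b(a^\top w)$, so the devices need only describe the deviation from it. The eigenvalues of $\nabla^2B(w)$ are $\mathbb E\,b''(\|w\|Z)$ and $\mathbb E[b''(\|w\|Z)Z^2]$, where $Z\sim\mathcal N(0,1)$. They are bounded above everywhere, and bounded away from zero for $\|w\|\le4$.

To obtain curvature outside this ball, let $\chi(w)=\psi(\|w\|)$. Here $\psi(0)=\psi'(0)=0$, and $\psi''$ is smooth, nondecreasing, zero on $[0,2]$ and one on $[3,\infty)$. Then, for some constants $\lambda,\Lambda>0$,

$$\Phi_0=\frac d2\|w\|^2+nB+n\chi\quad\text{satisfies}\quad2\lambda nI\preceq\nabla^2\Phi_0\preceq(\Lambda-\lambda)nI.\tag{8}$$

An independent fair coin assigns each sample to one of two halves, $\mathcal H_1$ or $\mathcal H_2$. In the first round, the devices aggregate $n_h=|\mathcal H_h|$ and $s_h=\sum_{i\in\mathcal H_h}y_ia_i$ for $h=1,2$. For each half, the BS broadcasts an expansion point computed from the other half:

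$$m_h\in\arg\min_{\|w\|\le2}\big\{n_{3-h}B(w)-s_{3-h}^\top w\big\}.\tag{9}$$

In the second round, the devices aggregate the sums that appear in

$$\Delta_{h,l}=\sum_{i\in\mathcal H_h}b^{(l)}(a_i^\top m_h)\,a_i^{\otimes l}-n_h\nabla^lB(m_h),\qquad1\le l\le r.\tag{10}$$

Let $\rho=C_1\sqrt{d/n}$, with $C_1$ fixed in Appendix B. Put $\eta_1=\eta_2\equiv1$. For $l\ge3$, let $\eta_l$ be a smooth cutoff that equals one on $[0,1]$ and zero on $[2,\infty)$. The BS forms

$$U(w)=\Phi_0(w)-(s_1+s_2)^\top w+\sum_{h=1}^2\sum_{l=1}^r\eta_l\Big(\frac{\|w-m_h\|}\rho\Big)\frac{\langle\Delta_{h,l},(w-m_h)^{\otimes l}\rangle}{l!}.\tag{11}$$

**Algorithm 1: Posterior aggregation of order $r$**

1. The devices aggregate $(n_h,s_h)$ for $h=1,2$.
2. The BS broadcasts $m_1$ and $m_2$ from (9).
3. The devices aggregate the tensors in (10).
4. The BS forms $U$ from (11).
5. Unless $\lambda nI\preceq\nabla^2U\preceq\Lambda nI$ everywhere and $\|\nabla U(0)\|\le n^2$, the BS replaces $U$ by $\Phi_0$.
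6. The BS outputs $q\propto e^{-U}$.

## V. Loss Analysis and Airtime Thresholds

### A. The Staircase

**Theorem 1 (Achievability).** Under Assumptions 1 and 2, for each fixed integer $r\ge1$ there is a two-round protocol with

$$N\le C\Big(1+\frac1P\Big)\min\{d^r,nd\}\log^2d,\qquad\mathcal L\le Cd\Big(\frac dn\Big)^r.$$

*Proof.* See Appendix B. The protocol is either Algorithm 1 or an upload of the raw data. ∎

**Theorem 2 (Converse).** Under Assumptions 1 and 2, fix an integer $r\ge0$. Let $Y$ be any random variable such that $w_\star-D-Y$ is a Markov chain. Then

$$I(D;Y)\le c\min\{d^{r+1},nd\}\quad\Longrightarrow\quad I(w_\star;D\mid Y)\ge cd\Big(\frac dn\Big)^r.$$

In particular, every protocol with $N\log(1+K^2P)\le c\min\{d^{r+1},nd\}$ has $\mathcal L\ge cd(d/n)^r$.

*Proof.* See Appendix C for the first claim. The second follows from Lemma 1. ∎

Together, the theorems say that each further power of $d$ in airtime reduces the loss by one factor of $d/n$. Between consecutive powers, apart from logarithmic margins, extra airtime gains at most a constant factor.

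The reason is that the loss on step $r$ comes from the random part of $\nabla^{r+1}\Phi_D$. This tensor spreads its variance over about $\min\{d^{r+1},nd\}$ directions, and a much shorter summary explains almost none of it.

### B. The Airtime for a Vanishing Loss

**Corollary 1.** Under Assumption 1, fix $P>0$ and $\gamma>1$, and let $n=\lfloor d^\gamma\rfloor$ with $d\to\infty$. Define $N_\star$ by the following table.

| Amount of data | $N_\star$ | Sufficient payload |
|---|---|---|
| $\gamma>2$ | $d$ | vectors |
| $3/2<\gamma\le2$ | $d^2$ | vectors and Hessians |
| $1<\gamma\le3/2$ | $nd$ | raw data |

Some protocol with $N=O(N_\star\log^2d)$ has $\mathcal L\to0$. Every protocol with $N=o(N_\star/\log d)$ has $\liminf\mathcal L>0$.

*Proof.* In the three rows, apply Theorem 1 with $r=1$, with $r=2$, and with any $r>1/(\gamma-1)$. Apply Theorem 2 with $r=0$, $r=1$ and $r=2$, respectively, noting that $\log(1+K^2P)=O(\log d)$. ∎

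More data can therefore require less communication. In the scarcest regime, superposition saves at most logarithmic factors over a time-division upload of every sample. With one sample per device, the required airtime then grows essentially linearly in the number of devices.

### C. Gaussian Summaries

**Corollary 2.** Under Assumptions 1 and 2, the following hold.

1. After Algorithm 1 with $r=1$, the BS can output an isotropic Gaussian with $\mathcal L\le C(d^2/n+1)$.
2. After Algorithm 1 with $r=2$, it can output a Gaussian with $\mathcal L\le C(d^3/n^2+d/n)$.
3. For $n=\lfloor d^\gamma\rfloor$, the quantity $\mathbb E\inf_{q\text{ Gaussian}}\mathrm{KL}[\pi_D\|q]$ tends to zero if and only if $\gamma>3/2$.

*Proof.* See Appendix D. ∎

For $n\le d^2$, the first two bounds match Theorem 2. In this range and at fixed power, the mean-field family used in [1] contains an order-optimal output for all budgets between $Cd\log^2d$ and $cd^2/\log d$. That optimal loss still diverges when $n\ll d^2$.

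The third statement is consistent with [10]. The Laplace approximation is centered at the mode, whereas the Gaussian here may have any center.

### D. Scope

The results concern the joint posterior of all weights. They give no lower bound on the calibration error of a single prediction, and they do not cover neural networks. The feature law is known, and heterogeneity enters only through the split.

Theorem 2 applies to any channel through its capacity. Theorem 1 is proved for the non-fading channel (6), with no limit on computation at the BS. We do not determine the leading constants or close the logarithmic gap in airtime.

## VI. Conclusion

For finite-label generalized linear models with standard Gaussian features, we have determined the tradeoff between airtime and posterior accuracy, up to constants in the loss and logarithms in the airtime. For $n\le d^2$, Gaussian summaries are order-optimal at their cost, and improving on the full-covariance one is about as expensive as sending the data. For $n=d^\gamma$, distribution-level AirComp recovers the posterior at a polynomial saving over the raw upload exactly when $\gamma>3/2$.

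## Appendix A: A Regular Event

Call $(w_\star,D)$ *regular* if all of the following hold:

$$\begin{gathered}\|w_\star\|\le2,\qquad\max_i\|a_i\|^2\le2d,\qquad\Big\|\sum_ia_ia_i^\top\Big\|_{\rm op}\le9n,\\ \|\nabla\Phi_D(w_\star)\|\le C\sqrt{nd},\qquad\nabla^2\Phi_D(w)\succeq cnI\ \text{ for all }\|w\|\le3.\end{gathered}\tag{12}$$

**Lemma 3.** The pair is regular with probability at least $1-Cne^{-cd}$.

*Proof.* The first line follows from chi-squared tails and (G1). Given $w_\star$, the vectors $(b'(a_i^\top w_\star)-y_i)a_i$ are i.i.d. and centered, so (G2) gives the gradient bound.

For the last bound, fix a small constant $\epsilon>0$. Apply (G1) with $t=\sqrt n/8$ and take a union bound over all index sets of size $\lfloor\epsilon n\rfloor$. Except with probability $Ce^{-cn}$, all unit vectors $v$ and all sets $J$ with $|J|\le\epsilon n$ satisfy

$$\sum_{i\le n}(a_i^\top v)^2\ge\frac n2,\qquad\sum_{i\in J}(a_i^\top v)^2\le\frac n4.$$

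If $\|w\|\le3$, then $\sum_i(a_i^\top w)^2\le81n$. So at most $\epsilon n$ indices have $|a_i^\top w|>9/\sqrt\epsilon$. Discarding them gives

$$v^\top\nabla^2\Phi_D(w)v\ge\frac n4\min_{|u|\le9/\sqrt\epsilon}b''(u).\qquad∎$$

## Appendix B: Proof of Theorem 1

We choose $A$ large in terms of $r$ and $\gamma$. Below, exponents written as $O(1)$ do not depend on $A$.

**Step 1: Raw upload.** Each device reports its sample count, and the BS assigns slots. The devices then send their labels and their clipped, rounded features with the code of Lemma 2. This takes $O((1+1/P)nd\log^2d)$ channel uses. The BS outputs the posterior of the received data, or the prior if these data are invalid.

The output has a $d$-strongly convex potential. If there is no clipping or decoding error, its gradient at $w$ differs from $\nabla\Phi_D(w)$ by at most $d^{O(1)-A}(1+\|w\|)$. In all cases the difference is at most $d^{O(1)}+\sum_i\|a_i\|$. By (2) and Cauchy–Schwarz,

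$$\mathcal L\le d^{O(1)-A/2}\le d(d/n)^r.$$

Use this protocol when $nd\le C_0d^r$. Otherwise use Algorithm 1, whose airtime follows from Lemma 2. In that case $n>C_0d^2$ whenever $r\ge3$.

**Step 2: A likely event.** We analyze the run in which all sums are decoded correctly. The actual run agrees with it except with probability $d^{-A}$. In this run, $m_h$ depends only on the coins and on the other half of the data. Hence, given the coins, $w_\star$ and the other half, the features in $\mathcal H_h$ are i.i.d. standard Gaussian.

We have $\mathbb E[y_ia_i\mid w_\star]=\nabla B(w_\star)$. By (G2) and Lemma 3, the following hold except with probability $Cne^{-cd}$:

- $(w_\star,D)$ is regular, so no clipping occurs;
- $n_h\ge n/4$ and $\|s_h-n_h\nabla B(w_\star)\|\le C\sqrt{nd}$ for both $h$;
- if $r\ge2$, then $\|\Delta_{h,2}\|_{\rm op}\le C\sqrt{nd}$ for both $h$.

Let $\mathcal E$ be the event that these hold and that decoding is correct. On $\mathcal E$, strong convexity of $B$ in (9) gives $\|m_h-w_\star\|\le C_1\sqrt{d/n}=\rho$, which fixes $C_1$. Rounding changes $\nabla U(w_\star)$ and $\nabla^2U$ by at most $d^{O(1)-A}$, and we absorb this into the bounds below.

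**Step 3: Curvature.** On $\mathcal E$, for $l\ge3$ and unit vectors $v_1,\dots,v_l$, (12) gives

$$|\langle\Delta_{h,l},v_1\otimes\dots\otimes v_l\rangle|\le Cd^{(l-2)/2}\sum_i|a_i^\top v_1||a_i^\top v_2|+Cn\le Cnd^{(l-2)/2}.$$

The corresponding term of (11) is supported on $\|w-m_h\|\le2\rho$. Its Hessian therefore has operator norm at most

$$Cn(\rho\sqrt d)^{l-2}\le Cn(d^2/n)^{(l-2)/2}.$$

So the double sum in (11) has Hessian of operator norm at most $Cn/\sqrt{C_0}\le\lambda n$, for $C_0$ large. Also $\|\nabla U(0)\|\le Cn\sqrt d\le n^2$. By (8), the replacement in line 5 of Algorithm 1 does not occur on $\mathcal E$.

**Step 4: The gradient at the true weights.** On $\mathcal E$, neither $\chi$ nor the cutoffs affect $\nabla U(w_\star)$. Comparing (5) and (11) gives

$$\nabla\Phi_D(w_\star)-\nabla U(w_\star)=\sum_{h=1}^2\sum_{i\in\mathcal H_h}\big(e_h(a_i)-\mathbb E_ae_h(a)\big),$$

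where

$$e_h(a)=\Big[b'(a^\top w_\star)-\sum_{j=0}^{r-1}\frac{b^{(j+1)}(a^\top m_h)}{j!}\big(a^\top(w_\star-m_h)\big)^j\Big]a.$$

Taylor's theorem gives $\|e_h(a)\|\le C|a^\top(w_\star-m_h)|^r\|a\|$.

Fix $h$ and condition as in Step 2. The inner sum then has independent centered terms, so its second moment is at most $Cnd\|w_\star-m_h\|^{2r}$. The event $\|w_\star-m_h\|\le\rho$ is determined by the conditioning and contains $\mathcal E$. Thus $\mathcal E$ contributes at most $Cnd\rho^{2r}$ to the mean squared gradient error.

In every run, line 5 of Algorithm 1 ensures that $\|\nabla U(w_\star)\|\le n^2+\Lambda n\|w_\star\|$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $d^{O(1)-A/2}$.

Finally, put $J=\mathbb E_{\pi_D}\|\nabla\Phi_D-\nabla U\|^2$. Given the data, the coins and the channel noise, $w_\star$ has law $\pi_D$. Therefore

$$\mathbb EJ=\mathbb E\|\nabla\Phi_D(w_\star)-\nabla U(w_\star)\|^2\le Cnd(d/n)^r.\tag{13}$$

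By (2), $\mathcal L\le\mathbb EJ/(2\lambda n)\le Cd(d/n)^r$. ∎

## Appendix C: Proof of Theorem 2

Write $R=I(D;Y)=I(w_\star,D;Y)$.

First let $r=0$. Step 2 of Appendix B gives $\mathbb E\|m_1-w_\star\|^2\le Cd/n$. The Gaussian rate–distortion bound then yields $I(w_\star;D)\ge\frac d2\log\frac n{Cd}\ge d$, for $C_0$ large. Hence $I(w_\star;D\mid Y)\ge d-R$, as required.

From now on, let $l=r+1\ge2$.

**Step 1: A second dataset with the same summary.** Given $(w_\star,Y)$, let $D'$ be a conditionally independent copy of $D$. Let $\nu$ be the law of $w_\star$ given $(D,D',Y)$. The law of $w_\star$ given $(D,Y)$ is $\pi_D$, so

$$\mathbb E\,\mathrm{KL}[\nu\|\pi_D]=I(w_\star;D'\mid D,Y)\le I(w_\star,D;D'\mid Y)=I(w_\star;D\mid Y).$$

The last equality uses $I(D;D'\mid w_\star,Y)=0$ and symmetry. The same bound holds with $\pi_{D'}$ in place of $\pi_D$.

For $\tau\in[0,1]$, put $\pi_\tau\propto\pi_D^{1-\tau}\pi_{D'}^\tau$ and $F(\tau)=\log\int\pi_D^{1-\tau}\pi_{D'}^\tau$. Then

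$$\mathrm{KL}[\nu\|\pi_D]+\mathrm{KL}[\nu\|\pi_{D'}]=2\,\mathrm{KL}[\nu\|\pi_{1/2}]-2F(\tfrac12)\ge-2F(\tfrac12).$$

Let $g=\Phi_D-\Phi_{D'}$. We have $F(0)=F(1)=0$ and $F''(\tau)=\operatorname{Var}_{\pi_\tau}g$. Consequently,

$$I(w_\star;D\mid Y)\ge-\mathbb EF(\tfrac12)=\frac12\,\mathbb E\int_0^1\min\{\tau,1-\tau\}\operatorname{Var}_{\pi_\tau}g\,d\tau.$$

Let $\mathcal G$ be the event that both $(w_\star,D)$ and $(w_\star,D')$ are regular. Draw $\tau$ independently with density $4\min\{\tau,1-\tau\}$, and define

$$S_0=\mathbb E\big[\mathbf 1_{\mathcal G}\operatorname{Var}_{\pi_\tau}g\big],\qquad S_j=\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbb E_{\pi_\tau}\|\nabla^jg\|^2\big]\quad(j\ge1).$$

We have shown that

$$I(w_\star;D\mid Y)\ge S_0/8.\tag{14}$$

**Step 2: From a high derivative to the variance.** The potential of $\pi_\tau$ is $V=(1-\tau)\Phi_D+\tau\Phi_{D'}$. On $\mathcal G$ it satisfies $\nabla^2V\preceq\beta I$ everywhere, with $\beta=Cn$. All derivatives of $g$ are bounded and $\pi_\tau$ has Gaussian tails, so (3) applies to every entry $f$ of $\nabla^{j-1}g$. It gives

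$$\mathbb E_{\pi_\tau}\|\nabla f\|^2\le\big(\operatorname{Var}_{\pi_\tau}f\big)^{1/2}\big(\mathbb E_{\pi_\tau}\|\nabla^2f\|^2+\beta\,\mathbb E_{\pi_\tau}\|\nabla f\|^2\big)^{1/2}.$$

Sum over the entries, average, and apply Cauchy–Schwarz. The result is

$$S_j^2\le S_{j-1}(S_{j+1}+\beta S_j),\qquad j\ge1.\tag{15}$$

We also need an upper bound on $S_{l+1}$. The Gram matrix of the tensors $a_i^{\otimes(l+1)}$ is the entrywise power $\big((a_i^\top a_j)^{l+1}\big)_{ij}$. For positive semidefinite matrices, Schur's inequality gives $\|M\circ M'\|_{\rm op}\le\max_iM_{ii}\,\|M'\|_{\rm op}$. On $\mathcal G$, this Gram matrix therefore has norm at most $9n(2d)^l$. Since $\nabla^{l+1}\Phi_D$ is a combination of these $n$ tensors with bounded coefficients, and likewise for $D'$,

$$S_{l+1}\le Cn^2d^l.\tag{16}$$

The next two steps prove that

$$S_l\ge cnd^l.\tag{17}$$

**Step 3: The summary cannot predict the $l$-th derivative.** Let $p=\lfloor(d-1)/l\rfloor$. As a measurable function of $w_\star$, choose mutually orthogonal $p$-dimensional subspaces $E_1,\dots,E_l$ of $w_\star^\perp$, with orthonormal bases. Let $z_{i,m}\in\mathbb R^p$ be the coordinates of $a_i$ in $E_m$. Given $w_\star$, these are independent standard Gaussian vectors, and they are independent of the labels and of the remaining components of the features.

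The $E_1\otimes\dots\otimes E_l$ block of $\nabla^l\Phi_D(w)$ is

$$T_D(w)=\sum_ib^{(l)}(a_i^\top w)\,t_i,\qquad t_i=z_{i,1}\otimes\dots\otimes z_{i,l}.$$

Write $T=T_D(w_\star)$ and $T'=T_{D'}(w_\star)$. The function $u\mapsto\mathbb E\,b^{(l)}(uZ)^2$ is positive and continuous on $[1/2,2]$, and $\|w_\star\|$ lies in this interval with high probability. Hence

$$\mathbb E\|T\|^2=np^l\,\mathbb E\,b^{(l)}(a_1^\top w_\star)^2\ge c_1nd^l\tag{18}$$

for a constant $c_1>0$.

Let $\mathcal U$ consist of $w_\star$, the labels, and all feature components except the vectors $z_{i,1}$. Then $T=\sum_iz_{i,1}\otimes v_i$, where

$$v_i=b^{(l)}(a_i^\top w_\star)\,z_{i,2}\otimes\dots\otimes z_{i,l}$$

is determined by $\mathcal U$. So $T$ is Gaussian given $\mathcal U$. Let $M=(\langle v_i,v_j\rangle)_{ij}$ have eigenvalues $\sigma_j$. Computing the diagonal and off-diagonal second moments gives

$$\mathbb E\|M\|^2\le C\big(nd^{2l-2}+n^2d^{l-1}\big).$$

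A singular value decomposition gives $T=\sum_j\sqrt{\sigma_j}\,\zeta_j\otimes u_j$. Here the $u_j$ are orthonormal and determined by $\mathcal U$. The $\zeta_j$ are i.i.d. $\mathcal N(0,I_p)$ given $\mathcal U$. Put

$$\kappa_{jm}=\mathbb E\big[(\mathbb E[\zeta_{jm}\mid\mathcal U,Y])^2\mid\mathcal U\big]\in[0,1].$$

A distribution with mean $\mu$ has KL divergence at least $\|\mu\|^2/2$ from the standard Gaussian. Therefore

$$\mathbb E\sum_{j,m}\kappa_{jm}^2\le\mathbb E\sum_{j,m}\kappa_{jm}\le2I(\zeta;Y\mid\mathcal U)\le2R.$$

By Cauchy–Schwarz,

$$\mathbb E\big\|\mathbb E[T\mid\mathcal U,Y]\big\|^2=\mathbb E\sum_{j,m}\sigma_j\kappa_{jm}\le\sqrt{2Rp\,\mathbb E\|M\|^2}\le Cnd^l\sqrt{\frac R{nd}+\frac R{d^l}}.$$

If the constant in the hypothesis on $R$ is small enough, this is at most $c_1nd^l/2$. Since $T$ and $T'$ are conditionally i.i.d. given $(w_\star,Y)$, (18) yields

$$\mathbb E\|T-T'\|^2=2\,\mathbb E\big\|T-\mathbb E[T\mid w_\star,Y]\big\|^2\ge2\,\mathbb E\big\|T-\mathbb E[T\mid\mathcal U,Y]\big\|^2\ge c_1nd^l.$$

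Moreover, $\mathbb E\|T\|^4\le Cn^4d^{2l}$ and $\mathbb P(\mathcal G^c)\le Cne^{-cd}$. For $d_0$ large, it follows that

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|T-T'\|^2\big]\ge\frac{c_1}2nd^l.\tag{19}$$

**Step 4: Moving from $w_\star$ to $w\sim\pi_\tau$.** Work on $\mathcal G$. Put $\delta=\|w-w_\star\|$ and $u=\mathbb E_{\pi_\tau}[\delta\min\{\delta,1\}]$. Convexity of $V$ and (12) give

$$\langle\nabla V(w)-\nabla V(w_\star),w-w_\star\rangle\ge cn\,\delta\min\{\delta,1\}.$$

Integration by parts gives $\mathbb E_{\pi_\tau}\langle\nabla V(w),w-w_\star\rangle=d$. Also $\mathbb E_{\pi_\tau}\delta\le\sqrt u+u$. Hence

$$cnu\le d+C\sqrt{nd}\,(\sqrt u+u).$$

For $C_0$ large, this implies $u\le Cd/n$.

The function $b^{(l)}$ is bounded and Lipschitz, so (12) gives

$$\sum_i\big(b^{(l)}(a_i^\top w)-b^{(l)}(a_i^\top w_\star)\big)^2\le Cn\min\{\delta^2,1\}.$$

Let $\Gamma$ be the operator norm of the Gram matrix $(\langle t_i,t_j\rangle)_{ij}$. It follows that

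$$\mathbb E_{\pi_\tau}\|T_D(w)-T\|^2\le Cnu\Gamma\le Cd\,\Gamma.$$

On $\mathcal G$, the diagonal entries of this Gram matrix are at most $(2d)^l$. Let $O$ be its off-diagonal part, and expand $\operatorname{tr}O^4$ over closed walks of length four. A walk on four distinct indices has expectation $p^l$. There are at most $2n^3$ other nonzero walks, and by Hölder's inequality each contributes at most $\mathbb EO_{12}^4=(3p(p+2))^l$. Thus

$$\mathbb E\|O\|_{\rm op}\le(\mathbb E\operatorname{tr}O^4)^{1/4}\le C\big(nd^{l/4}+n^{3/4}d^{l/2}\big).$$

Since $l\ge2$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbb E_{\pi_\tau}\|T_D(w)-T\|^2\big]\le Cnd^l\Big(\frac dn+d^{-1/2}+n^{-1/4}\Big).\tag{20}$$

The same bound holds for $D'$. Pointwise, we have

$$\|\nabla^lg(w)\|^2\ge\tfrac12\|T-T'\|^2-2\|T_D(w)-T\|^2-2\|T_{D'}(w)-T'\|^2.$$

For $C_0$ and $d_0$ large, (19) and (20) now prove (17).

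**Step 5: Conclusion.** By (15) and (17), all of $S_0,\dots,S_l$ are positive. Dividing (15) by $S_{j-1}S_j$ gives

$$\frac{S_j}{S_{j-1}}\le\frac{S_{j+1}}{S_j}+\beta,\qquad1\le j\le l.$$

By (16) and (17), $S_{l+1}/S_l\le Cn$. Hence $S_j/S_{j-1}\le Cn$ for every $j\le l$, and

$$S_0\ge\frac{S_l}{(Cn)^l}\ge\frac{cd^l}{n^{l-1}}=cd\Big(\frac dn\Big)^r.$$

Together with (14), this proves the theorem. ∎

## Appendix D: Proof of Corollary 2

For $r\le2$, Steps 2–4 of Appendix B hold throughout the range of Assumption 2. The potential $U$ is then a quadratic polynomial plus $n(B+\chi)$.

We first show that $\|\nabla^3U\|\le Cn\sqrt d$ everywhere. The tensor $a^{\otimes3}$ is the third Hermite tensor of $a$ plus three permutations of $a\otimes I$. Bessel's inequality therefore gives

$$\|\nabla^3B(w)\|=\big\|\mathbb E[b'''(a^\top w)a^{\otimes3}]\big\|\le C\sqrt d.$$

With $\hat w=w/\|w\|$, the tensor $\nabla^3\chi(w)$ is a combination of $\hat w^{\otimes3}$ and permutations of $\hat w\otimes I$ with bounded coefficients. It obeys the same bound.

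**Statement 2.** Let $\mu=\mathbb E_qw$, $H=\mathbb E_q\nabla^2U$ and $v(w)=\nabla U(w)-H(w-\mu)$. Both $v$ and $\nabla v$ have mean zero under $q$. Applying (1) twice gives

$$\mathbb E_q\|v\|^2\le(\lambda n)^{-2}\,\mathbb E_q\|\nabla^3U\|^2\le Cd.$$

The field $v$ is $Cn$-Lipschitz, and (2) gives $W_2^2(\pi_D,q)\le CJ/n^2$. Hence $\mathbb E_{\pi_D}\|v\|^2\le2\,\mathbb E_q\|v\|^2+CJ$. Applying (2) to the Gaussian yields

$$\mathrm{KL}\big[\pi_D\,\|\,\mathcal N(\mu,H^{-1})\big]\le\frac Cn\big(J+\mathbb E_q\|v\|^2\big).\tag{21}$$

Now take expectations and use (13).

**Statement 1.** For $r=1$, $U$ is a linear function plus a radial one. So $\nabla^2U(w)$ equals $\alpha(w)I$ plus a rank-one matrix of norm $O(n)$, with $\lambda n\le\alpha(w)\le\Lambda n$. With $\bar\alpha=\mathbb E_q\alpha$, we get $\|H-\bar\alpha I\|\le Cn$. By (1),

$$\mathbb E_q\|(H-\bar\alpha I)(w-\mu)\|^2\le Cn.$$

Repeat the argument above with $\bar\alpha I$ in place of $H$. Then (21) holds with $\mathbb E_q\|v\|^2\le Cn$, which gives the claim.

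**Statement 3.** Sufficiency follows from statement 2. For necessity, let $1<\gamma\le3/2$. The best Gaussian has the posterior mean $\mu_D$ and covariance $\Sigma_D$.

Suppose that the two feature bounds in (12) hold. The Cramér–Rao inequality and (1) give $(Cn)^{-1}I\preceq\Sigma_D\preceq d^{-1}I$. The identity $\mathbb E_{\pi_D}\nabla\Phi_D=0$ gives $\|\mu_D\|\le n$. Rounding $(\mu_D,\Sigma_D)$ to precision $d^{-A}$ therefore increases the KL divergence by $o(1)$.

If the feature bounds fail, output the prior instead. By (2), its divergence is at most $(\sum_i\|a_i\|)^2/(2d)$, which contributes $o(1)$ in expectation.

The resulting summary has entropy $O(d^2\log d)=o(nd)$. Theorem 2 with $r=2$ shows that its loss is at least $cd^3/n^2\ge c$. So the loss of the best Gaussian does not tend to zero. ∎
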